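# Optimal tests for elliptical symmetry: random-design regression with proportionally many location parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal tests of ellipticity rely on root-$n$ consistent estimation of location. This is unavailable when the location is an unrestricted regression on $p$ covariates and $p/n\to\kappa\in(0,1)$. We study that regime for a fixed response dimension, Gaussian covariates, and a class of radial densities containing the finite-variance Student densities and the log-concave densities whose score has a moment of order above two.

We prove that the residual experiment is locally asymptotically normal in every nonparametric direction, compute its information, and derive the power envelope against every departure from ellipticity that is differentiable in quadratic mean. Against skew-elliptical alternatives, the surviving fraction of the information is one minus the ratio of the Pitman and least squares risks. We construct a single randomized, affine-invariant test that attains this skew-elliptical bound at all densities of the class. Its size is exactly $\alpha$, for every $n$, whenever errors and covariates are centrally symmetric.

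Local asymptotic normality and the power bounds extend to covariates with i.i.d. sub-Gaussian entries having a bounded density. They do so in all directions for smooth log-concave errors with almost everywhere positive curvature, and in the skew directions if the entries are symmetric.

## 1. Introduction

### 1.1. Elliptical symmetry with an unspecified location

A random vector in $\mathbb R^d$ is elliptically symmetric if it is an affine image of a spherically symmetric one. In applications, this assumption often concerns the errors of a regression
$$Y_i=B'x_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $B\in\mathbb R^{p\times d}$ unspecified. The null hypothesis $\mathcal H_0$ states that the i.i.d. errors are elliptical, with unspecified centre $\theta$, scatter $\Sigma$ and radial density.

Babić, Gelbgras, Hallin and Ley [2] treat the case $p=0$. Their alternatives are the generalized skew-elliptical densities [12], whose standardized form is
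$$x\mapsto 2f(x)\,\Pi(\lambda'x). \tag{2}$$
Here $f$ is spherical with identity covariance, and $\Pi:\mathbb R\to[0,1]$ is differentiable at $0$ with $\Pi(-u)=1-\Pi(u)$.

For $\lambda=n^{-1/2}\tau$, their optimal test has noncentrality $4\dot\Pi(0)^2|\tau|^2$ when the centre is specified. Leaving it unspecified multiplies this value by $1-d/\mathcal I_f$, where $\mathcal I_f$ is the trace of the Fisher information for location. They argue that the unspecified-location problem is the one that matters. In that problem, their optimal test depends on $f$.

We ask what remains when the location cannot even be estimated consistently. Throughout, $d$ is fixed, $p/n\to\kappa\in(0,1)$, and $B$ is unrestricted.

### 1.2. Testing for ellipticity from residuals

Four lines of work bear on this question.

(i) Tests of ellipticity, from Beran [5] to [2] and Tang and Li [29], use consistent estimators of the centre. High-dimensional tests such as that of Zhang and Feng [31] let $d$ grow, but keep a common centre.

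(ii) Residual empirical processes have been studied when $p$ grows more slowly than $n$; see Mammen [23] and, for recent work, Hu, Li and Xia [17]. For $p$ proportional to $n$, El Karoui and Purdom [11] use the fact that leave-one-out residuals behave like errors plus Gaussian noise.

(iii) Optimal estimation of $B$ in the proportional regime is treated in [1, 4, 10] for convex losses and in [3] for proper priors. Equation (3) below comes from that literature. These results are laws of large numbers, whereas testing against $n^{-1/2}$-alternatives depends on fluctuations. Lee and Deb [21] study efficient estimation of prior parameters when $p=o(n)$.

(iv) Le Cam and Yang [20] give abstract conditions under which local asymptotic normality (LAN) survives a loss of information. Hallin and Werker [16] obtain efficient central sequences by conditioning on a maximal invariant. Our central sequence has that form. The difficulty is to prove LAN for it and to find its variance.

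We know of no published power envelope for the symmetry of regression errors when $\kappa>0$, even for $d=1$.

### 1.3. Goal and organization of the paper

Under Assumptions (A1)–(A2) on $f$, and for Gaussian covariates, we establish three results.

1. The residual experiment is LAN in every direction, with an explicit information (Theorem 2.1).
2. This gives a sharp local power envelope for $\mathcal H_0$ (Theorem 3.1). Against (2), the factor $1-d/\mathcal I_f$ becomes $1-(1-\kappa)v/\kappa$, where $v$ solves a scalar equation (Theorem 3.2).
3. One test, which does not depend on $f$, attains the latter bound at every such $f$. Its size is exact whenever errors and covariates are centrally symmetric (Theorem 4.1).

The first two results also hold for non-Gaussian designs in the cases listed in Section 2.3.

The proof of LAN is a leave-one-out, or cavity, argument. Central limit theorems of this kind usually start from concentration at rate $n^{-1/2}$ (see [27]), which is hard to obtain for a nonconvex likelihood such as Student's. We avoid it. Revealing $m$ random linear functionals of $B$ typically explains only $O(m/n)$ of the variance of a bounded variable. This fact forces the first-order effect of one observation to obey Leibniz's rule, and an exact orthogonality relation then identifies that effect.

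Section 2 states the LAN property, Section 3 gives the power bounds, and Section 4 constructs the test. Section 5 concludes. Proofs are in the appendices.

## 2. The residual experiment and local asymptotic normality

### 2.1. Assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for $L^2$ norms, and $\langle S,\Gamma\rangle=\operatorname{tr}(S\Gamma)$ for symmetric matrices. By affine equivariance, we work around $\theta=0$ and $\Sigma=I_d$. Let $\varepsilon\sim f$ and $Z\sim\mathcal N(0,I_d)$ be independent.

**Assumption (A1).** The density $f$ is spherical with covariance $I_d$, and $f^{1/2}\in W^{1,2}(\mathbb R^d)$. With $\psi=-\nabla f/f$, we have $\psi(\varepsilon)\in L^{r_1}$ and $\varepsilon\in L^{r_2}$ for some $r_1,r_2\in[2,\infty]$ with $1/r_1+1/r_2=1/2$.

For $u>0$, let $f_u$ be the density of $\varepsilon+\sqrt u\,Z$. Put $\psi_u=-\nabla f_u/f_u$ and $\mathcal I(u)=d^{-1}\int|\psi_u|^2f_u$.

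**Assumption (A2).** The map $u\mapsto u\,\mathcal I(u)$ is strictly increasing.

**Assumption (A3).** The covariates are independent of the errors, and $x_i=\Omega^{1/2}z_i$ with $\Omega$ positive definite. The entries of the $z_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one and a bounded density.

Student densities with more than two degrees of freedom satisfy (A1) with $r_1=\infty$. Log-concave densities with finite Fisher information satisfy it as soon as $\psi(\varepsilon)$ has a moment of order above two.

### 2.2. Notation and some definitions

Define $v=v(\kappa)$ by
$$v\,\mathcal I(v)=\kappa, \tag{3}$$
and put $W=\varepsilon+\sqrt v\,Z$ and $\ell=\nabla^2f_v/(2f_v)$. For $h\in L^2(f)$ and a symmetric $d\times d$ matrix $S$, set
$$Ah(w)=\mathrm E[h(\varepsilon)\mid W=w],\qquad M(h)=\mathrm E[h(\varepsilon)\ell(W)],$$
$$DS=\frac{\kappa}{2v^2}S-\mathrm E\big[\langle S,\ell(W)\rangle\,\ell(W)\big].$$

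**Lemma 2.1.** *Let (A1) hold.*

*(i) Assumption (A2) holds if $f$ is log-concave or Student.*

*(ii) Under (A2), equation (3) has a unique solution, which is continuous in $\kappa$, and the operator $D$ is positive definite.*

The *residual information* is the quadratic form
$$J(h)=\|Ah(W)\|^2+\langle M(h),D^{-1}M(h)\rangle . \tag{4}$$

The testing problem is invariant under the translations $Y_i\mapsto Y_i+C'x_i$. The maximal invariant $\sigma$-field $\mathcal T_n$ is generated by the design and the least squares residuals. Its law does not depend on $B$.

Densities $q_n$ form a *local sequence with score $h$* if
$$\int\Big(\sqrt n\,(q_n^{1/2}-f^{1/2})-\tfrac12hf^{1/2}\Big)^2\to0 .$$
Every centred $h\in L^2(f)$ is such a score. Put
$$\Delta_n(h)=n^{-1/2}\sum_{i=1}^nh(\varepsilon_i),\qquad \bar\Delta_n(h)=\mathrm E_f[\Delta_n(h)\mid\mathcal T_n].$$

### 2.3. Local asymptotic normality

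We distinguish three cases:

- **(a)** the entries in (A3) are Gaussian;
- **(b)** $-\log f$ is finite and $C^2$, with almost everywhere positive definite Hessian;
- **(c)** the entries in (A3) are symmetric.

**Theorem 2.1.** *Let (A1)–(A3) hold, and let $q_n$ be a local sequence with score $h$. Assume (a), or (b), or (c) with $h$ odd. Let $L_n$ be the likelihood ratio on $\mathcal T_n$ of error density $q_n$ to error density $f$. Then, under $f$,*
$$\log L_n=\bar\Delta_n(h)-\tfrac12J(h)+o_{\rm P}(1),\qquad \bar\Delta_n(h)\xrightarrow{\mathcal D}\mathcal N(0,J(h)).$$

Since $\bar\Delta_n$ is linear, the convergence is joint over finitely many scores.

The first term of (4) is the information in direct observations of $\varepsilon_i+\sqrt v\,Z_i$. The second has rank at most $d(d+1)/2$ and vanishes for odd $h$. Treating leave-one-out residuals as an i.i.d. sample would therefore give the wrong bound in general.

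As a check, let $f$ be Gaussian, so that $v=\kappa/(1-\kappa)$. On Hermite polynomials of degree $k$, the first term is $(1-\kappa)^k\|h\|^2$. The second contributes only for $k=2$, where it raises the factor to $1-\kappa$. This agrees with the $n-p$ degrees of freedom of the residual Wishart matrix.

## 3. Power envelopes

### 3.1. Arbitrary local alternatives

Let $\mathcal E$ be the closed span in $L^2(f)$ of the centred radial functions, the location scores $a'\psi(x)$, and the scatter scores $x'S\psi(x)-\operatorname{tr}S$. Put
$$J^*(h)=\inf_{r\in\mathcal E}J(h-r).$$

Call a sequence of tests $\phi_n$, invariant or not, *locally valid* if $\limsup_n\sup_B\mathrm E_{B,q_n}\phi_n\le\alpha$ along every local sequence of elliptical densities with score in $\mathcal E$. Tests of level $\alpha$ under $\mathcal H_0$ are locally valid.

**Theorem 3.1.** *Let (A1)–(A3) hold, with (a) or (b). For every local sequence $q_n$ with score $h$ and every locally valid $\phi_n$,*
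$$\limsup_n\inf_B\mathrm E_{B,q_n}\phi_n\le1-\Phi\big(\Phi^{-1}(1-\alpha)-J^*(h)^{1/2}\big).$$
*Some locally valid sequence, depending on $f$ and $h$, attains this bound. Moreover, $J^*(h)=0$ if and only if $h\in\mathcal E$.*

Thus the unknown coefficients reduce power, but create no new undetectable direction.

### 3.2. Skew-elliptical alternatives

Define
$$e=e_f(\kappa)=1+v-\frac1{\mathcal I(v)}=1-\frac{(1-\kappa)v}{\kappa},\qquad g^*(x)=x-(1-e)\psi(x). \tag{5}$$
Let $\mathrm E_{B,\theta,\tau}$ refer to errors with density (2), shifted by $\theta$, with $\lambda=n^{-1/2}\tau$.

**Theorem 3.2.** *Let (A1)–(A3) hold, with (a), (b) or (c). If $\limsup_n\sup_B\mathrm E_{B,f}\phi_n\le\alpha$, then for every $\rho>0$,*
$$\limsup_n\ \inf_{B,\,\theta,\,|\tau|=\rho}\mathrm E_{B,\theta,\tau}\,\phi_n\le \mathrm P\Big(\chi^2_d\big(4\dot\Pi(0)^2\rho^2e\big)>\chi^2_{d;1-\alpha}\Big). \tag{6}$$
*The factor $e$ is positive unless $f$ is Gaussian, and it tends to $1-d/\mathcal I_f$ as $\kappa\to0$.*

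By Lemma B.1, $v$ is the limiting excess prediction risk, per coordinate, of the Pitman estimator of $B$. For least squares this risk is $\kappa/(1-\kappa)$. Hence
$$e=1-\frac{\text{risk of the Pitman estimator}}{\text{risk of least squares}} .$$
Skewness is detectable at rate $n^{-1/2}$ to the extent that least squares can be improved. The bound of [2] is the limit as $\kappa\to0$, and the Gaussian singularity [14] persists for every $\kappa$.

## 4. An exact test that is optimal across radial densities

The test combines sample splitting [6], score matching [18], sign changes across groups [7], and van der Waerden signed ranks [15]. It estimates $B$ by approximate message passing, using the duality between regression and compressed sensing (see [10]).

Fix a countable set $\mathcal V$ of nonzero, smooth, compactly supported vector fields $\eta(w)=a(|w|^2)w$ that is uniformly dense among all such fields. A *program* is a finite list $(\eta_0,\dots,\eta_r;\eta)$ from $\mathcal V$. Enumerate the programs. Among the first $\lfloor\log n\rfloor$, let $\mathcal P_n$ contain those whose length and $C^2$ norms are at most $\log n$.

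**Step 1: folds.** Form $K=\lfloor\log_2n\rfloor$ folds of size $m=\lfloor n/K\rfloor$, discarding the remainder. Centre $(x_i,Y_i)$ within each fold to get $(\tilde x_i,\tilde Y_i)$. The *scrambled data* are obtained by multiplying fold $j$ by an independent random sign $\zeta_j$.

**Step 2: candidate fits.** For each $j$, let $(\tilde X,\tilde Y)$ collect the $N=(K-2)m$ scrambled observations outside folds $j$ and $j+1$ (modulo $K$). Let $\mathcal S$ be the orthogonal complement of the columns of $\tilde X$ and of the fold indicators. Its dimension is $q=N-p-K+2$. Let $R$ be the projection of $\tilde Y$ on $\mathcal S$, and put $\hat\Sigma_j=R'R/q$.

Draw a $q\times N$ matrix $G$ with i.i.d. $\mathcal N(0,1/q)$ entries, conditioned on its fold-centred rows spanning $\mathcal S$. This can be done by rotating an unconditioned draw. For each program in $\mathcal P_n$, start from $\hat E_0=0$ and $Z_0=GR\hat\Sigma_j^{-1/2}$, and iterate
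$$\hat E_{k+1}=\eta_k(\hat E_k+G'Z_k),\qquad Z_{k+1}=Z_0-G\hat E_{k+1}+Z_kO_k'. \tag{7}$$
Here $\eta_k$ acts on rows, and $qO_k$ is the sum of its Jacobians at those rows. Let $\hat B$ be the least squares coefficient of $\tilde Y-\hat E_{r+1}\hat\Sigma_j^{1/2}$ on $\tilde X$.

**Step 3: selection.** Put $w_i=\hat\Sigma_j^{-1/2}(\tilde Y_i-\hat B'\tilde x_i)$. Keep the first program that minimizes the average of $|\eta(w_i)|^2-2\operatorname{div}\eta(w_i)$ over fold $j+1$. With that program, compute on the unscrambled fold $j$
$$S_j=m^{-1/2}\hat\Sigma_j^{1/2}\sum_{i\in\text{fold }j}\eta(w_i).$$

**Step 4: calibration.** Let $U_j$ be the direction of $\hat\Sigma_1^{-1/2}S_j$, and let $R_j$ be the rank of its norm. With $F_d$ the $\chi_d^2$ distribution function, put
$$T_n=K^{-1/2}\sum_{j=1}^K\Big[F_d^{-1}\Big(\frac{R_j}{K+1}\Big)\Big]^{1/2}U_j .$$
The test $\phi_n^\star$ is the size-$\alpha$ randomization test that compares $|T_n|$ with its $2^K$ values under sign changes of the $U_j$. If any step is undefined, set all $U_j=0$.

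**Theorem 4.1.** *(i) Suppose that the i.i.d. covariates and errors are independent and centrally symmetric about arbitrary centres. Then $\phi^\star_n$ has size exactly $\alpha$ for all $n$, $p$ and $B$, with no moment or density assumption. The test is invariant under $Y_i\mapsto CY_i+a+C_1'x_i$ for invertible $C$.*

*(ii) Let (A1)–(A3) hold with Gaussian covariates, and let $f$ be non-Gaussian. Under (2) with $\lambda=n^{-1/2}\tau_n$ and $\tau_n\to\tau$,*
$$|T_n|^2\xrightarrow{\mathcal D}\chi^2_d\big(4\dot\Pi(0)^2|\tau|^2e_f(\kappa)\big),$$
*and the critical value for $|T_n|^2$ tends in probability to $\chi^2_{d;1-\alpha}$. Hence the same test attains (6) for all such $f$, all $\Pi$ and all $\kappa\in(0,1)$.*

## 5. Conclusion

Under (A1)–(A2) and with Gaussian covariates, proportionally many unknown location parameters have an exactly computable cost for testing ellipticity. Against skew-elliptical alternatives, neither an unknown radial density nor exact size adds to that cost.

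Some questions remain open. By Theorem 4.1(i), $\phi_n^\star$ does not detect centrally symmetric departures from ellipticity. For those, the envelope is attained here only by locally valid tests that depend on $f$. The optimality of $\phi_n^\star$ is proved only for Gaussian covariates, and its finite-sample power has not been studied. Without (A2), equation (3) may have several solutions, and our argument does not select one.

## Appendix A: Proof of Lemma 2.1

In all appendices we take $\Omega=I_p$, without loss of generality. Expectations are under $f$, and UI stands for uniformly integrable.

For a matrix $V\succeq0$, let $\psi_V$ and $\mathcal I_V$ be the score and information matrix of $W_V=\varepsilon+V^{1/2}Z$. Integration by parts gives
$$\psi_V(W_V)=\mathrm E[\psi(\varepsilon)\mid W_V],\qquad \mathrm E[\varepsilon\mid W_V]=W_V-V\psi_V(W_V). \tag{8}$$
For $V\succ0$, the score and its derivatives are polynomials in conditional moments of $Z$, so they have all moments. This justifies the integrations by parts below. It also gives the continuity of $\mathcal I_V$ in $V\succ0$ and, for bounded $h$, that of $\|Ah\|$, $M(h)$ and $D$ in $v$.

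Adding an independent vector replaces a score by its conditional expectation, so it decreases the information matrix. The trace decreases *strictly* if the original law has a nondegenerate Gaussian component and the added vector is not constant. Indeed, equality would make the original score periodic, which is incompatible with integrability of the density.

Put
$$H=\nabla\psi_u(W_{uI})=u^{-1}I_d-u^{-2}\operatorname{Cov}(\varepsilon\mid W_{uI})\prec u^{-1}I_d.$$
By sphericity and the identity $d\,\mathcal I'(u)=-\mathrm E|H|^2$ (see [30]),
$$\mathrm EH=\mathcal I(u)I_d,\qquad \mathrm EH^2=-\mathcal I'(u)I_d .$$

*(i)* If $f$ is log-concave, so is $f_u$, and $H\succeq0$. Hence $(u\mathcal I(u))'=d^{-1}\mathrm E\operatorname{tr}(H-uH^2)>0$.

A Student vector is a normal variance mixture whose inverse gamma mixing law is self-decomposable [13]. Thus, for $u<u'$, the vector $\varepsilon/\sqrt u$ is distributed as $\varepsilon/\sqrt{u'}$ plus an independent nonconstant vector. Since $u\mathcal I(u)I_d$ is the information of $\varepsilon/\sqrt u+Z$, (A2) follows.

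*(ii)* We have $u/(1+u)\le u\mathcal I(u)\le\min(1,u\mathcal I_f/d)$, which gives the claims on $v$.

Take $u=v$, $S\ne0$ and $y=S\psi_v$. Then $2\langle S,\ell\rangle=y'\psi_v-\operatorname{div}y$, and two integrations by parts give
$$4\mathrm E\langle S,\ell\rangle^2=\mathrm E[y'Hy]+\mathrm E\operatorname{tr}(SHSH).$$
The first term is strictly less than $\mathcal I(v)|S|^2/v$. The second is at most $\mathrm E\operatorname{tr}(S^2H^2)=-\mathcal I'(v)|S|^2$, which is at most $\mathcal I(v)|S|^2/v$ by (A2). Therefore $\mathrm E\langle S,\ell\rangle^2<\kappa|S|^2/(2v^2)$. $\square$

We record three identities. For symmetric $S$ and $\Gamma$, put
$$L_\Gamma=\frac{Z'\Gamma Z-\operatorname{tr}\Gamma}{2v},\qquad g_S=\psi_v(W)'S\big(\varepsilon-\mathrm E[\varepsilon\mid W]\big).$$
Then $\mathrm E[L_\Gamma\mid W]=\langle\Gamma,\ell(W)\rangle$. With $\xi=\sqrt vZ$, equation (8) gives $g_S=\psi_v'S(v\psi_v-\xi)$. Gaussian integration by parts in $\xi$ yields
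$$\mathrm E[g_S\,y(\varepsilon,\xi)]=2v\,\mathrm E[\langle S,\ell\rangle y]-v\,\mathrm E[\psi_v'S\nabla_\xi y].$$
Consequently,
$$\begin{aligned}\mathrm E[(h(\varepsilon)-Ah(W))L_\Gamma]&=-\langle M(h),\Gamma\rangle,\\ \mathrm E[g_Sh(\varepsilon)]&=2v\langle S,M(h)\rangle,\\ \mathrm E[g_SL_\Gamma]&=-2v\langle S,D\Gamma\rangle .\end{aligned} \tag{9}$$

## Appendix B: The Pitman estimator

Keep $p=p_n$, and extend the sample indefinitely. For $N$ observations, let $X$ and $\boldsymbol\varepsilon$ be the design and error matrices. Put
$$\beta_N=(X'X)^{-1}X'\boldsymbol\varepsilon,\qquad b_N=\mathrm E[\beta_N\mid\mathcal T_N]-\beta_N .$$
The Pitman estimator is $B-b_N$. Its prediction residuals are $W_i=\varepsilon_i+b_N'x_i$, $i>N$.

The $\sigma$-field $\mathcal T_{N+k}$ is generated by $\mathcal T_N$ and $(x_i,W_i)_{N<i\le N+k}$. The difference of two equivariant estimators is invariant, so
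$$b_{N+k}=b_N-\mathrm E[b_N\mid\mathcal T_{N+k}],\qquad \|b_N-b_{N+k}\|^2=\|b_N\|^2-\|b_{N+k}\|^2. \tag{10}$$

Write $\bar\varepsilon_i$, $\bar\psi_i$, $\bar h_i$ for the conditional expectations of $\varepsilon_i$, $\psi(\varepsilon_i)$, $h(\varepsilon_i)$ given $\mathcal T_N$. Then $\varepsilon_i=\bar\varepsilon_i-b_N'x_i$, and the conditional density of $b_N$ is proportional to $\prod_{i\le N} f(\bar\varepsilon_i-b'x_i)$. Integration by parts in $b$ gives
$$\sum_{i\le N}x_i\bar\psi_i'=0,\qquad \sum_{i\le N}\operatorname{Cov}\big(\varepsilon_i,\psi(\varepsilon_i)\mid\mathcal T_N\big)=pI_d . \tag{11}$$

**Lemma B.1.** *Let (A1)–(A3) hold and $N/n\to1$.*

*(i) We have $b_N'b_N\to vI_d$ in $L^1$ and $\mathrm E\|\operatorname{Cov}(\operatorname{vec}b_N\mid\mathcal T_N)\|_{\rm op}\to0$. The largest entry of $b_N$ in absolute value is $o_{\rm P}(1)$.*

*(ii) Let $k\in\{1,2\}$. Given the first $N$ observations, the pairs $(\varepsilon_i,b_N'x_i)_{N<i\le N+k}$ converge in law to independent copies of $(\varepsilon,\sqrt vZ)$. For $g\in L^1(f^{\otimes k})$,*
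$$\mathrm E[g(\varepsilon_{N+1},\dots,\varepsilon_{N+k})\mid\mathcal T_{N+k}]=A^{\otimes k}g(W_{N+1},\dots,W_{N+k})+o_{\rm P}(1).$$

**Proof.** *Step 1: moments.* Let $X_j$ be column $j$ of $X$, and let $Q_j$ project orthogonally to the other columns. Row $j$ of $\beta_N$ is $X_j'Q_j\boldsymbol\varepsilon/|Q_jX_j|^2$.

By [26b], a projection $Q$ of rank $r$ satisfies $\mathrm P(|QX_j|\le t\sqrt r)\le(Ct)^r$. So every fixed negative moment of $|Q_jX_j|^2/n$ is eventually bounded. By Cauchy–Schwarz, the fourth moment of row $j$, given $\boldsymbol\varepsilon$, is at most $C|\boldsymbol\varepsilon|^4/n^4$.

Since $|\boldsymbol\varepsilon|^2/n$ is UI, so are the squared row norms of $\sqrt p\,\beta_N$, and hence those of $\sqrt p\,b_N$. Thus $|b_N|^2$ is UI and the entries of $b_N$ are uniformly $o_{\rm P}(1)$.

We shall also use Lindeberg's estimate:
$$\mathrm E e^{\mathrm ia'x_1}=e^{-|a|^2/2}+o(1)\quad\text{if }|a|=O(1)\text{ and }\max_j|a_j|\to0. \tag{12}$$

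*Step 2: good sample sizes.* Put $V_N=\mathrm E[b_N'b_N\mid\mathcal T_N]$. Call a sequence $N$ *good* if $b_N'b_N-V_N\to0$ in $L^1$ and the covariance statement in (i) holds. We show that every window $[N_0,N_0+k_n]$, with $N_0/n\to1$, $k_n\to\infty$ and $k_n=o(n)$, contains a good sequence. This is a version of the pinning argument of [25].

Let $H_N$ be the conditional differential entropy of $\varepsilon_{N+1}+b_N'x_{N+1}$ given $(\mathcal T_N,x_{N+1})$. It is bounded below by the finite entropy of $f$, and bounded above by Step 1. By exchangeability, $H_N-H_{N+1}$ is the mutual information of $(x_{N+1},W_{N+1})$ and $(x_{N+2},W_{N+2})$ given $\mathcal T_N$. Choose $N$ in the window for which it is $O(1/k_n)$.

By Pinsker's inequality, these two pairs are conditionally independent up to $o_{\rm P}(1)$ in total variation. They are exactly i.i.d. given $(\mathcal T_N,b_N)$. Test this with $\exp(\mathrm i(a'x+t'W))$, where $\mathrm Ee^{\mathrm it'\varepsilon}\ne0$ and $a$ is $\mathcal T_N$-measurable, with $|a|\le1$ and $\max_j|a_j|\to0$. Using (12),
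$$\operatorname{Var}\big(e^{-|a+b_Nt|^2/2}\mid\mathcal T_N\big)=o_{\rm P}(1).$$
For a conditionally independent copy $\tilde b_N$, tightness gives $|a+b_Nt|^2-|a+\tilde b_Nt|^2=o_{\rm P}(1)$ for all small $t$.

Take $a=0$, subtract, and average over $\tilde b_N$. This yields $b_N'b_N-V_N\to0$ in $L^1$ and $a'b_N\to0$ in $L^2$.

The restriction on $\max_j|a_j|$ can be dropped. The entries of $a$ exceeding $\delta_n$ have $\ell^1$ norm at most $1/\delta_n$, so they contribute $o_{\rm P}(1)$ if $\delta_n\to0$ slowly. Taking for $a$ the top conditional eigenvector of each column shows that $N$ is good.

*Step 3: Bayes' formula.* Let $N$ be good, so that $b_N'\tilde b_N=o_{\rm P}(1)$. Condition on $\mathcal T_N$, and first consider a sequence of conditional laws along which the preceding error terms vanish and $V_N\to V$.

Let $\mu_n$ be the law of $(b_N'x_i)_{N<i\le N+k}$ given $\mathcal T_N$ and these $x_i$. By (12), its characteristic function at $(s_1,\dots,s_k)$ has
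$$\text{mean }\ \mathrm E\prod_je^{-|b_Ns_j|^2/2}+o(1),\qquad \text{mean square }\ \mathrm E\prod_je^{-|(b_N-\tilde b_N)s_j|^2/2}+o(1).$$
Its variance therefore vanishes, and $\mu_n\to\mathcal N(0,V)^{\otimes k}$ weakly in probability, as in [9].

Convolution with an integrable function turns weak convergence into $L^1$ convergence. This applies to the numerator and denominator of
$$\mathrm E[g\mid\mathcal T_{N+k}]=\frac{(gf^{\otimes k})*\mu_n}{f^{\otimes k}*\mu_n}(W_{N+1},\dots,W_{N+k}).$$
Thus (ii) holds with $V$ in place of $vI_d$, and the law of the $W_i$ converges in total variation.

In general, pass to a subsequence along which $V_N$ converges in law to a random $V$. By the extended continuous mapping theorem, the resulting limit laws hold conditionally on $V$.

*Step 4: identification of $V$.* Put $C_i=\operatorname{Cov}(\varepsilon_i,\psi(\varepsilon_i)\mid\mathcal T_{N+2})$. These matrices are exchangeable and UI, and they sum to $pI_d$. Hence, for every bounded continuous $\chi$,
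$$\mathrm E[\chi(C_{N+1})(C_{N+2}-\kappa I_d)]\to0.$$
By Step 3, the limits of $C_{N+1}$ and $C_{N+2}$ are i.i.d. given $V$. Their conditional mean is $V\mathcal I_V$, by (8), and their conditional absolute moments are bounded. Letting $\chi$ approach the entries of $C-\kappa I_d$ gives $\mathrm E|V\mathcal I_V-\kappa I_d|^2=0$.

Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $V$, which are therefore positive. Monotonicity of information gives $\mathcal I(\lambda_+)I_d\preceq\mathcal I_V\preceq\mathcal I(\lambda_-)I_d$. Evaluating on the corresponding eigenvectors,
$$\lambda_+\mathcal I(\lambda_+)\le\kappa\le\lambda_-\mathcal I(\lambda_-).$$
By (A2), $V=vI_d$.

*Step 5: all sample sizes.* Take good $N_-\le N\le N_+$ with $N_\pm/n\to1$. By (10),
$$\|b_N-b_{N_+}\|^2\le\|b_{N_-}\|^2-\|b_{N_+}\|^2\to0.$$
Every $\mathcal T_N$-measurable direction is $\mathcal T_{N_+}$-measurable, so (i) passes from $N_+$ to $N$. Step 3 then gives (ii). $\square$

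## Appendix C: Proof of Theorem 2.1

### C.1. Reduction to a conditional central limit theorem

Write $\Delta=\Delta_n(h)$, $\bar\Delta=\bar\Delta_n(h)$ and $\sigma^2=\|h\|^2-J(h)$. It suffices to prove that, for all $t$,
$$\chi_n(t):=\mathrm E[e^{\mathrm it(\Delta-\bar\Delta)}\mid\mathcal T_n]\to e^{-t^2\sigma^2/2}\quad\text{in probability.} \tag{13}$$

Indeed, $\mathrm Ee^{\mathrm it\Delta}=\mathrm E[e^{\mathrm it\bar\Delta}\chi_n(t)]$ then gives $\bar\Delta\to\mathcal N(0,J(h))$.

The likelihood ratio $L_n^0$ of the errors is UI, its mean tends to one, and $\log L_n^0=\Delta-\|h\|^2/2+o_{\rm P}(1)$. Moreover, $L_n=\mathrm E[L^0_n\mid\mathcal T_n]+o_{\rm P}(1)$. Apply (13) to $\min(L_n^0,c)$ and let $c\to\infty$. This gives
$$L_n=\exp\big(\bar\Delta+\tfrac12\sigma^2-\tfrac12\|h\|^2\big)+o_{\rm P}(1),$$
which is the required expansion.

The form $J$ is continuous and $\|\Delta_n(h)\|=\|h\|$. So it is enough to prove (13) when $h$ is a smooth compactly supported function minus its mean. In case (c), we also take it odd.

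### C.2. Regular sequences

Put $F=e^{\mathrm it\Delta}$. Let $F_-$ be the same variable with the $n$th term of $\Delta$ omitted, and set
$$F^\circ=F_--\mathrm E[F_-\mid\mathcal T_{n-1}],\qquad b=b_{n-1},\qquad \xi=b'x_n .$$
Bars now refer to $\mathcal T_n$. We use two kinds of arrays, each with an associated limit:
$$\begin{aligned}g_i&=h(\varepsilon_i)-\bar h_i,& g_\infty&=h(\varepsilon)-Ah(W);\\ g_i&=\bar\psi_i'S(\varepsilon_i-\bar\varepsilon_i),& g_\infty&=g_S.\end{aligned} \tag{14}$$
In both cases $\mathrm E[g_n\mid\mathcal T_n]=0$, and $g_n^2$ is UI by (A1). Viewing $g_\infty$ as a continuous function of $(\varepsilon,\sqrt vZ)$, Lemma B.1 gives $g_n=g_\infty(\varepsilon_n,\xi)+o_{\rm P}(1)$.

Call the sequence $p_n$ *regular* if the following hold for each rational $t$.

- **(R1)** $\mathrm E[F^\circ\mid\mathcal T_n]\to0$ in $L^2$.
- **(R2)** Let $\omega$ and $\omega_-$ be bounded by one, measurable for $\mathcal T_n$ and $\mathcal T_{n-1}$ respectively, with $\omega-\omega_-=o_{\rm P}(1)$. Then every subsequence has a further one along which, for some complex symmetric $\Gamma$ and all arrays (14),
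$$\sqrt n\,\mathrm E[\omega F^\circ g_n]\to\mathrm E[g_\infty L_\Gamma].$$

**Lemma C.1.** *Regular sequences satisfy (13).*

**Proof.** Put $\varphi(t)=\mathrm E[F\mid\mathcal T_n]$ and
$$\Xi(t)=\mathrm E[(\Delta-\bar\Delta-\mathrm it\sigma^2)F\mid\mathcal T_n]=-\mathrm i\varphi'(t)+\mathrm i\varphi'(0)\varphi(t)-\mathrm it\sigma^2\varphi(t).$$
Define $\Xi_-$ in the same way from $\varphi_-(t)=\mathrm E[F_-\mid\mathcal T_{n-1}]$.

By (R1), $\varphi-\varphi_-\to0$ at rational points. The second derivatives are bounded in $L^1$, so difference quotients show that $\varphi'-\varphi_-'\to0$ there too. Hence $\Xi(t)-\Xi_-(t)=o_{\rm P}(1)$.

Fix a rational $t$. Take $\omega=\overline{\Xi(t)}/(1\vee|\Xi(t)|)$, where the long bar denotes complex conjugation, and define $\omega_-$ likewise. Pass to a subsequence as in (R2) along which $\mathrm E[\omega F]\to c$. Since $\omega$ is symmetric in the observations,
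$$\mathrm E\Big[\omega F\,n^{-1/2}\sum_ig_i\Big]=\sqrt n\,\mathrm E[\omega F_-g_n]+\mathrm it\,\mathrm E[\omega F_-h(\varepsilon_n)g_n]+O(n^{-1/2}).$$
In the first term we may replace $F_-$ by $F^\circ$, because $\mathrm E[g_n\mid\mathcal T_n]=0$. In the second, $(\varepsilon_n,\xi)$ is asymptotically independent of $\omega_-F_-$. The limit is therefore
$$\mathrm E[g_\infty L_\Gamma]+\mathrm itc\,\mathrm E[h(\varepsilon)g_\infty]. \tag{15}$$

For the second array, $\sum_ig_i=0$ identically, by (11). Then (9) and (15) give $\Gamma=\mathrm itc\,D^{-1}M(h)$. For the first array, (15) becomes
$$-\langle M(h),\Gamma\rangle+\mathrm itc\,(\|h\|^2-\|Ah\|^2)=\mathrm itc\,\sigma^2 .$$
Hence $\mathrm E[|\Xi(t)|^2\wedge|\Xi(t)|]=\mathrm E[\omega\Xi(t)]\to0$.

Locally in $t$, the variables $\Xi(t)$ are bounded in $L^2$ and equicontinuous in $L^1$. So they tend to zero in $L^1$, locally uniformly. Finally,
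$$\chi_n'(t)+t\sigma^2\chi_n(t)=\mathrm ie^{-\mathrm it\bar\Delta}\,\Xi(t),\qquad \chi_n(0)=1.$$
Integrating gives (13). $\square$

### C.3. Case (a): Gaussian covariates

**Lemma C.2.** *Assume (a), and let $0<\kappa_1<\kappa_2<1$. Every subsequence of sample sizes has a further one that carries a regular $p_n$ with $\lim p_n/n\in[\kappa_1,\kappa_2]$.*

**Proof.** *Choice of $p$.* Enumerate the rationals as $t_1,t_2,\dots$. Let $\mathcal T_{n-1,k}$ be the invariant $\sigma$-field for $k$ covariates, and put
$$a(k)=\sum_j2^{-j}\big\|\mathrm E[F_-(t_j)\mid\mathcal T_{n-1,k}]\big\|^2\in[0,1].$$
Each summand is nonincreasing in $k$.

Let $l=\lfloor(\kappa_2-\kappa_1)n/2\rfloor$ and $k_2=\lfloor\kappa_2n\rfloor$. Choose $p$ to maximize $a(k)+k/l$ on $[k_2-2l,k_2]$. Then $p\ge k_2-l$, and
$$a(p-m)-a(p)\le m/l\qquad\text{for }m\le l.$$
Pass to a subsequence along which $p/n$ converges, and let $v$ refer to that limit.

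*An information bound.* Let $z_1=x_n$, and let $z_2,z_3,\dots$ be further independent covariates. Put $\xi_j=b'z_j$. Let $\mathcal G_m$ be generated by $\mathcal T_{n-1}$, $\varepsilon_n$ and $(z_j,\xi_j)_{j\le m}$. Note that $\mathcal T_n\subset\mathcal G_1$.

Knowing $\mathcal G_m$ determines the first $n-1$ errors exactly modulo the subspace $X\{z_1,\dots,z_m\}^\perp$. This subspace is independent of the errors and is distributed as the span of $p-m$ Gaussian columns. Thus, for fixed rational $t$, we have $\|\mathrm E[F^\circ\mid\mathcal G_m]\|^2\le Cm/n$. Hence
$$\sqrt n\,|\mathrm E[F^\circ w]|\le C\sqrt m\,\|w\|\qquad\text{for all }\mathcal G_m\text{-measurable }w. \tag{16}$$
This proves (R1).

*Leibniz's rule.* Put $\Lambda_n(w)=\sqrt n\,\mathrm E[\omega_-F^\circ w]$, so that $\Lambda_n(1)=0$. For $s\in\mathbb R^d$, the bounded variable $\exp(\mathrm is'\xi_j+v|s|^2/2)$ has, given the first $n-1$ observations, the mean
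$$e_s=\exp\big(-s'(b'b-vI_d)s/2\big)=1+o_{\rm P}(1).$$
Let $P_s$ be its average over $j\le m$. Let $Q_u$ be the corresponding average at frequency $u$ over $m<j\le2m$.

The product $(P_s-1)(Q_u-1)$ has conditional mean $(e_s-1)(e_u-1)$. By conditional independence, its $L^2$ norm is at most $C/m+o(1)$. So (16) gives
$$\limsup_n\big|\Lambda_n\big((e_s-1)(e_u-1)\big)\big|\le Cm^{-1/2}.$$
Letting $m\to\infty$, we obtain
$$\Lambda_n(e_se_u)=\Lambda_n(e_s)+\Lambda_n(e_u)+o(1). \tag{17}$$

*The limit is quadratic.* By (16) with $m=1$, the functions $s\mapsto\Lambda_n(e_s)$ are locally bounded and locally equicontinuous. Extract a continuous limit $\lambda$, with $\lambda(0)=0$.

The identity $e_{s+u}e_{s-u}=e_{\sqrt2s}\,e_{\sqrt2u}$ and (17) give
$$\lambda(s+u)+\lambda(s-u)=\lambda(\sqrt2s)+\lambda(\sqrt2u).$$
Taking $u=0$ shows that the right side equals $2\lambda(s)+2\lambda(u)$. A continuous solution of the parallelogram law is quadratic, so $\lambda(s)=-s'\Gamma s/2$ for a symmetric $\Gamma$. Equivalently,
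$$\Lambda_n(e^{\mathrm is'\xi})\to-\tfrac12s'\Gamma s\,e^{-v|s|^2/2}=\mathrm E[e^{\mathrm i\sqrt v\,s'Z}L_\Gamma]. \tag{18}$$

Since $\varepsilon_n$ is independent of everything else, $\Lambda_n(y(\varepsilon_n,\xi))\to\mathrm E[yL_\Gamma]$ for every trigonometric polynomial $y$. These polynomials are dense in $L^2$, and $\|g_n-y(\varepsilon_n,\xi)\|\to\|g_\infty-y\|$ by uniform integrability. Also $\|(\omega-\omega_-)g_n\|\to0$. Now (16) yields (R2). $\square$

To treat the given sequence $p_n$, use nested designs and regular sequences $p^-<p<p^+$ whose limiting ratios lie within $\delta$ of $\kappa$. Their $\sigma$-fields satisfy $\mathcal T^+\subset\mathcal T_n\subset\mathcal T^-$. By Lemma C.1 and the boundedness of $\mathrm E\Delta^4$,
$$\|\bar\Delta^--\bar\Delta\|^2\le\|\Delta-\bar\Delta^+\|^2-\|\Delta-\bar\Delta^-\|^2\to\sigma_+^2-\sigma_-^2 .$$
Moreover, $\mathrm E[e^{\mathrm it(\Delta-\bar\Delta^-)}\mid\mathcal T_n]\to e^{-t^2\sigma_-^2/2}$. Since $J(h)$ is continuous in $\kappa$, letting $\delta\to0$ proves (13).

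### C.4. Case (b): log-concave errors

Here we show that every sequence $p_n$ is regular.

*A Poincaré inequality.* Given $\mathcal T_{n-1}$, the law $\pi$ of $b$ is log-concave. Its potential has Hessian
$$\mathbf H=\sum_{i<n}x_ix_i'\otimes\nabla^2(-\log f)(\varepsilon_i).$$
Fix $\kappa'\in(\kappa,1)$ and a small $c>0$. Outside an exponentially unlikely event, at least $\kappa'n$ of the second factors dominate $cI_d$. By [26a], the corresponding rows of $X$ have smallest singular value at least $c'\sqrt n$, again with exponentially small failure probability.

Markov's inequality now shows that, for any fixed $\delta>0$, we have $\pi(\mathbf H\succeq c''nI)\ge1-\delta$ outside an exponentially unlikely event of $\mathcal T_{n-1}$.

Let $\lambda_1>0$ be the spectral gap of $\pi$, and $\mathcal L$ its Langevin generator. For $y\in C_c^\infty$, Bochner's identity and the definition of $\lambda_1$ give
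$$2\int(\mathcal Ly)^2d\pi\ge\int\nabla y'(\mathbf H+\lambda_1I)\nabla y\,d\pi .$$
The functions $\mathcal Ly$ are dense among centred functions in $L^2(\pi)$ [8]. By duality, every 1-Lipschitz $k$ satisfies
$$\operatorname{Var}_\pi k\le2\int\nabla k'(\mathbf H+\lambda_1I)^{-1}\nabla k\,d\pi\le\frac2{c''n}+\frac{2\delta}{\lambda_1}.$$
Milman's theorem [24] states that, for a log-concave law, $1/\lambda_1$ is at most a universal constant times the largest variance of a 1-Lipschitz function. Taking $\delta$ small gives $1/\lambda_1\le C/n$.

*The analogue of (16).* Let $\gamma$ be $1$, $h$ or a coordinate function. Let $w=w(x_n,W_n)$ be bounded and $\mathcal T_n$-measurable. The function $k(b)=\mathrm E_{x,\varepsilon}[\gamma(\varepsilon)w(x,\varepsilon+b'x)]$ has gradient
$$\nabla k(b)=\mathrm E_{x,\varepsilon}\big[w\,x\,(\gamma\psi-\nabla\gamma)(\varepsilon)'\big].$$
By Bessel's inequality and (A1), $|\nabla k|^2\le C\,\mathrm E_{x,\varepsilon}|w|^2$. The Poincaré inequality, with Cauchy–Schwarz on the exceptional event, gives
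$$\sqrt n\,|\mathrm E[F^\circ\gamma(\varepsilon_n)w]|\le C\|w\|. \tag{19}$$
This extends to square-integrable $w$ and proves (R1).

*The analogue of (18).* We may set $\omega_-=0$ on the exceptional event. The Poincaré inequality shows that $\Gamma_n=\Lambda_n(b'b)$ is bounded. Extract a limit $\Gamma$.

Let $\varphi_0$ be the characteristic function of a design entry, and put $k_s(b)=\prod_j\varphi_0((bs)_j)$. We have $|\varphi_0'(u)|\le|u|$ and $\varphi_0'(u)=-u+o(u)$. By Lemma B.1(i), the gradient of
$$k_s(b)+\tfrac12e^{-v|s|^2/2}|bs|^2$$
tends to zero in $L^2$. The Poincaré inequality then gives (18).

Finally, each $g_n$ is a finite sum of terms $\gamma(\varepsilon_n)w_n$. Here $w_n$ is $\mathcal T_n$-measurable, has a UI square, and equals a continuous function of $W_n$ up to $o_{\rm P}(1)$. By (19), we may approximate $\omega w_n$ by $\omega_-$ times a trigonometric polynomial in $W_n$. Then (18) proves (R2).

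### C.5. Case (c): odd scores

Here $M(h)=0$. Put $a_i=n^{-1/2}(h(\varepsilon_i)-\bar h_i)$, and let $(\tilde a_i)$ be a conditionally independent copy given $\mathcal T_n$. Exchangeability and Lemma B.1(ii) with $k=2$ give, in $L^2$,
$$\sum_ia_i^2\to\sigma^2,\qquad \sum_ia_i\tilde a_i\to0.$$

Changing the sign of $x_i$, and of $\varepsilon_i$ in both copies, preserves the joint law. It changes the sign of $(a_i,\tilde a_i)$ and leaves the other pairs unchanged. Hence
$$\mathrm E\chi_n(t)=\mathrm E\prod_i\cos(ta_i)\to e^{-t^2\sigma^2/2},$$
$$\mathrm E|\chi_n(t)|^2=\mathrm E\prod_i\cos\big(t(a_i-\tilde a_i)\big)\to e^{-t^2\sigma^2}.$$
This proves (13) and completes the proof of Theorem 2.1. $\square$

## Appendix D: Proofs of Theorems 3.1 and 3.2

Apply the Hunt–Stein theorem [22, Section 8.5] to the translation group. It replaces any test by a $\mathcal T_n$-measurable one whose rejection probability, at each error density, lies between the original infimum and supremum over $B$. It therefore suffices to consider invariant tests.

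**Proof of Theorem 3.1.** Bounded radial perturbations of $f$, followed by local affine maps, give elliptical sequences whose scores $r$ are dense in $\mathcal E$. Theorem 2.1 and the Neyman–Pearson lemma bound the limiting power by
$$1-\Phi\big(\Phi^{-1}(1-\alpha)-J(h-r)^{1/2}\big).$$
Take the infimum over $r$.

If $J^*(h)=0$, the constant test attains the bound. Otherwise, let $r_k$ be a minimizing sequence. In the Hilbert completion for $J$, the elements $h-r_k$ converge to the component of $h$ orthogonal to $\mathcal E$. Let $k_n\to\infty$ slowly. By Le Cam's third lemma, $\bar\Delta_n(h-r_{k_n})$ is asymptotically normal with variance $J^*(h)$. Its mean is zero under scores in $\mathcal E$, and $J^*(h)$ under $h$. The corresponding one-sided test attains the bound.

Finally, $J(h)\ge\|Ah\|^2$. The operator $A$ is injective, because Gaussian convolution is, and it commutes with projection onto radial functions. Modulo radial functions, $\mathcal E$ is finite-dimensional. Hence $A(h-r_k)\to0$ forces $h\in\mathcal E$. $\square$

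**Proof of Theorem 3.2.** By dominated convergence, (2) has score $2\dot\Pi(0)\tau'x$. The shift $\theta=-2n^{-1/2}\dot\Pi(0)(1-e)\tau$ changes it to the odd score $2\dot\Pi(0)\tau'g^*$.

By (8), $Ag^*(W)=W-\psi_v(W)/\mathcal I(v)$, and this vector has covariance $eI_d$. So these alternatives converge to the Gaussian shift $\mathcal N(2\dot\Pi(0)\sqrt e\,\tau,I_d)$. In that experiment the chi-square test is maximin on spheres, which gives (6).

Next, $e=0$ if and only if $\psi_v$ is linear. This means that $f_v$, and hence $f$, is Gaussian. As $\kappa\to0$, we have $v\to0$, and $\mathcal I(v)\to\mathcal I_f/d$ by (8). $\square$

## Appendix E: Proof of Theorem 4.1

*(i)* The centred folds are independent and symmetric about zero. So the signs $\zeta_j$ are independent of the scrambled data and of the matrices $G$.

The selection criterion is even and $\eta$ is odd. Thus $S_j=\zeta_jS_j^*$, where $S_j^*$ and $\hat\Sigma_1$ depend only on the scrambled data and the matrices $G$. Conditionally on these, $(U_j)$ is uniform on its sign orbit, so the size is exactly $\alpha$. Invariance follows from the orthogonal equivariance of the fields.

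*(ii)* We work under $f$ with $B=0$. Since $Km/n\to1$, we may assume that $n=Km$. In Steps 1–3, $j=1$.

*Step 1: some programs are nearly efficient.* The subspace $\mathcal S$ is uniformly distributed within the fold-centred vectors, independently of the scrambled training errors $\boldsymbol\varepsilon$. Hence $\hat\Sigma_1\to I_d$ in probability. Also, $G$ is unconditionally Gaussian and independent of $\boldsymbol\varepsilon$. Since $GR$ is $G$ applied to the fold-centred errors, $|Z_0-G\boldsymbol\varepsilon|=o_{\rm P}(\sqrt n)$.

We use state evolution ([19, Theorem 1 and Section 3.5]; see [28, Theorem 1] for this matrix form). It states that, for a fixed program, (7) run with $Z_0=G\boldsymbol\varepsilon$ and $q/N\to1-\kappa$ satisfies $|\boldsymbol\varepsilon-\hat E_k|^2/(qd)\to v_k$ in probability, where
$$v_0=\frac1{1-\kappa},\qquad v_{k+1}=\frac{\mathrm E|\varepsilon-\eta_k(\varepsilon+\sqrt{v_k}Z)|^2}{d(1-\kappa)} .$$
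The covariance matrices in the general statement are scalar here, by equivariance. The fields are smooth and $\|G\|_{\rm op}=O_{\rm P}(1)$, so the $o_{\rm P}(\sqrt n)$ change of input does not affect this limit.

Given $\mathcal S$, for any fixed vector $y$, the variable $|(\tilde X'\tilde X)^{-1}\tilde X'y|^2$ is stochastically bounded by $|y|^2/\chi^2_{q+1}$. Therefore $|\hat B|^2\le dv_{r+1}+o_{\rm P}(1)$.

With posterior means as the fields, the recursion becomes
$$v_{k+1}=\frac{v_k(1-v_k\mathcal I(v_k))}{1-\kappa}.$$
This map is continuous, nondecreasing and bounded by $v_0$. Its only positive fixed point is $v$, so $v_k\downarrow v$. By density of $\mathcal V$, for every $\delta>0$ some program has $v_{r+1}\le v+\delta$.

*Step 2: the selected program.* Let $b$ be the Pitman error based on all observations outside fold 1. For any candidate, including the selected one, write $B-\hat B=b+C$. The matrix $C$ depends only on the invariant $\sigma$-field of those observations and on independent randomization.

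By Lemma B.1(i), the projection of $b$ on the column space of $C$ is $o_{\rm P}(1)$. Thus $V=(b+C)'(b+C)$ satisfies
$$V\succeq(v-o_{\rm P}(1))I_d+\tfrac12C'C. \tag{20}$$
In particular, the programs of Step 1 have $|C|^2\le2d\delta+o_{\rm P}(1)$.

Let $Q$ be the conditional law of a fresh residual $\hat\Sigma_1^{-1/2}(\varepsilon+(b+C)'x)$, and let $\psi_Q$ be its score. Integration by parts gives
$$\int(|\eta|^2-2\operatorname{div}\eta)\,dQ=\int|\eta-\psi_Q|^2dQ-\operatorname{tr}(\hat\Sigma_1\mathcal I_V). \tag{21}$$

Uniformly over $\mathcal P_n$, we have $|\hat B|=O_{\rm P}(\log n)$, and the integrand on the left and its gradient are $O(\log^2n)$. Chebyshev's inequality and a union bound show that the empirical criterion differs from (21) by $o_{\rm P}(1)$ uniformly, including the effect of centring.

Compare the selected program with those of Step 1, completed by an $\eta$ close to $\psi_v$. For the selected $\hat\eta$, $Q$ and $V$, this gives
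$$\int|\hat\eta-\psi_Q|^2dQ+d\,\mathcal I(v)-\operatorname{tr}\mathcal I_V\le o_{\rm P}(1).$$
Now use (20), with the continuity and strict monotonicity of information from Appendix A. We conclude that
$$C=o_{\rm P}(1),\qquad\int|\hat\eta-\psi_Q|^2dQ=o_{\rm P}(1). \tag{22}$$

*Step 3: linearization.* The uncentred residuals $w_i^0$ of fold 1 are conditionally i.i.d. with the symmetric law $Q$. By (22),
$$\int\nabla\hat\eta\,dQ=\int\hat\eta\,\psi_Q'\,dQ\to\mathcal I(v)I_d.$$
A Taylor expansion in the fold mean gives
$$\hat\Sigma_1^{-1/2}S_1=m^{-1/2}\sum_i\big(\hat\eta(w^0_i)-\mathcal I(v)w^0_i\big)+o_{\rm P}(1).$$

Fix $\eta\in\mathcal V$ within $\delta$ of $\psi_v$ in $L^2(f_v)$, and put $W_i=\varepsilon_i+b'x_i$. Replace $\hat\eta$ by $\eta$, and $w_i^0$ by $W_i$. By (21)–(22), this changes the sum by a conditionally centred term with mean square at most $\delta^2+o_{\rm P}(1)$.

Next, with bars referring to $\mathcal T_n$, replace $\eta(W_i)$ by $\bar\psi_i$, and $W_i$ by $\bar\varepsilon_i+v\bar\psi_i$. By (8), (10) and Lemma B.1, each resulting difference has limiting mean square at most $\delta^2$. These differences are orthogonal: changing the sign of $(x_i,\varepsilon_i)$ changes the sign of the $i$th one and leaves the others unchanged.

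Letting $\delta\to0$ and using (5), we obtain
$$S_1=-\mathcal I(v)\,\Delta^{(1)}+o_{\rm P}(1),\qquad \Delta^{(j)}:=m^{-1/2}\sum_{i\in\text{fold }j}\mathrm E[g^*(\varepsilon_i)\mid\mathcal T_n]. \tag{23}$$

*Step 4: combining the folds.* Given the observations up to their individual signs, the $\Delta^{(j)}$ are independent Rademacher sums. Their conditional covariances tend to $eI_d$ in $L^1$, by Lemma B.1(ii) with $k=2$. Lindeberg's condition follows from uniform integrability. So the empirical law of the $\Delta^{(j)}$ converges in probability to $\mathcal N(0,eI_d)$, and the $|\Delta^{(j)}|^2$ are UI.

By cyclic symmetry, (23) holds to any fixed accuracy for all but $o_{\rm P}(K)$ folds. Since $e>0$, the vectors
$$y_j=\Big[F_d^{-1}\Big(\frac{R_j}{K+1}\Big)\Big]^{1/2}U_j+e^{-1/2}\Delta^{(j)}$$
are likewise small for all but $o_{\rm P}(K)$ indices. Their squared norms are UI on average over $j$. Hence $K^{-1}\sum_j|y_j|^2=o_{\rm P}(1)$.

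Change the signs of all observations in fold $j$, together with that of $\zeta_j$. This preserves the joint law and the scrambled data, and it changes only the sign of $y_j$. It follows that $K^{-1/2}\sum_jy_j=o_{\rm P}(1)$, that is,
$$T_n=-e^{-1/2}\bar\Delta_n(g^*)+o_{\rm P}(1).$$

The same estimates and Lindeberg's theorem show that the sign-change distribution of $T_n$ tends to $\mathcal N(0,I_d)$. So the critical value tends to $\chi^2_{d;1-\alpha}$.

Since the test is translation invariant, we may use the shifted alternatives of Appendix D, whose score is $2\dot\Pi(0)\tau'g^*$. Theorem 2.1 and Le Cam's third lemma give the stated noncentral limit. The convergence holds along every convergent sequence $\tau_n$, hence uniformly on $|\tau|=\rho$. Thus (6) is attained. $\square$
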